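# Youla Parametrizations of Scalar Spatially Invariant Systems: between Linear and Sublinear Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output parametrization describes stabilizing controllers without factorizing the plant, and it remains meaningful for non-rational plants under quadratically invariant delay constraints. This paper studies when it can be reduced to one free Youla parameter. We consider discrete-time spatially invariant systems on $\mathbb Z^d$ with one input and one output per site. Stability means finite energy gain, and all factors and parameters are spatially invariant. Suppose that a plant and one of its stabilizing controllers propagate at finite speed, and that communication is at least as fast. If the communication delay over a distance $|x|$ is $O(|x|/\log^p|x|)$ with $p>2$, we prove that the plant has a doubly-coprime factorization obeying the delay constraint. Its norm is at most $\exp(C\gamma^2)$, where $\gamma$ bounds the closed-loop gain. If instead the delay grows linearly, however small its slope, then for all large $\gamma$ a Baire-generic plant of this class has no Youla parametrization obeying the constraint. For delays proportional to $|x|^a$, the threshold is thus exactly $a=1$. On finite periodic networks, the two regimes give uniformly bounded and unbounded condition numbers, respectively.

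## I. Introduction

When a controller is distributed over a network, each of its parts receives distant measurements late. If communication is at least as fast as propagation through the plant, this constraint is quadratically invariant (QI) and the achievable closed-loop maps form an affine set [1]. For spatially invariant systems, Bamieh and Voulgaris [2] described this set by a Youla parameter [3] subject only to the delays of the controller. For unstable plants, their description relies on coprime factors that obey these delays as well.

Furieri, Zheng, Papachristodoulou and Kamgarpour [4] removed the factorization step by taking the four closed-loop maps as design variables. They treated rational plants, and observed that their equations also make sense for infinite-dimensional ones, for which a factorization may not exist. Without delay constraints, however, every plant that is stabilizable over $\mathcal H_\infty$ has a doubly-coprime factorization, by the theorem of Inouye and Smith [5], [6]. Quadrat proved the same for rational multidimensional systems with structural stability [7]; see also [8]. Further sufficient conditions are expressed through the maximal ideal space of the ring of stable systems [9]. The classical counterexamples come from a ring of algebraic integers [10] and from circuits lacking the unit delay [11]. The recent corona counterexamples on the polydisc [12] concern a different issue, namely whether a frequency-wise test guarantees a Bézout identity.

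These results leave open whether the affine set of [4] has a Youla description when information travels with delay. We show that the answer depends on the growth of the delay with distance.

Our contributions, all for spatially invariant systems with scalar sites, are the following. First, we prove a version of the Inouye–Smith theorem with delay constraints. If the delays of a stabilized loop grow at least like a power of the distance, and communication beats that power by a factor $\log^p|x|$ with $p>2$, then a constrained factorization exists, with a uniform bound. Second, we show that at finite speed no constant factor suffices: once the allowed closed-loop gain is large enough, a generic plant has no constrained Youla parametrization. For such plants, bypassing the factorization as in [4] is a necessity. Last, we identify the threshold for power-law communication delays and derive consequences for finite networks.

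Section II sets up the problem, and Section III states the main theorems. Section IV applies them, and Section V lists what remains open. The two main proofs are in the Appendix.

*Notation:* We write $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle. For $x\in\mathbb Z^d$, $|x|$ is the maximum norm. For a matrix, $|\cdot|$ is the Frobenius norm, which equals the spectral norm in rank one. The $2\times2$ matrix units are $E_{kl}$, and $e_1=(1,0)^{\mathsf T}$. The unit delay is $\lambda=re^{\mathrm i\theta}$, and the spatial frequency variable is $w=e^{\mathrm i\xi}\in\mathbb T^d$. Integrals with no indicated measure are means over a torus, and $\|\cdot\|_1$ is the corresponding $L^1$ norm.

## II. Problem Statement

A *delay function* is a map $\tau:\mathbb Z^d\to\{0,1,2,\dots\}$ that is even and subadditive, vanishes exactly at $0$, and tends to infinity with $|x|$. The systems obeying $\tau$ are the formal series
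$$
f=\sum_{x}\sum_{t\ge\tau(x)}f_{t,x}\lambda^tw^x,\qquad f_{t,x}\in\mathbb R .
$$
They form a ring $\mathcal F_\tau$. The coefficient of $\lambda^t$ is a Laurent polynomial in $w$. The coefficient of $\lambda^0$ is a real number $f(0)$, and $f$ is invertible in $\mathcal F_\tau$ if and only if $f(0)\ne0$.

The *stable* systems form the subring $\mathcal A_\tau$ of series that converge to a bounded function on $\mathbb D\times\mathbb T^d$. The supremum $\|f\|$ of $|f|$ is the energy gain. Stable systems have radial limits almost everywhere on $\mathbb T^{1+d}$.

We give $\mathcal F_\tau$ the metrizable topology of coefficientwise convergence, that is, convergence of impulse responses on each finite horizon. Products and inverses are continuous in this topology. By Cauchy's estimates, closed norm balls of $\mathcal A_\tau$ are compact in it.

Throughout, $\rho$ and $\tau$ are delay functions with
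$$
\tau\le\rho. \tag{1}
$$
A *plant* is a series $G\in\mathcal F_\rho$ with $G(0)=0$; it need not be rational. By (1), the constraint $K\in\mathcal F_\tau$ is QI under $G$. Such a controller is *stabilizing* if $X=Z=(1-GK)^{-1}$, $Y=KX$ and $W=GX$ are stable. The input-output parametrization [4] describes these maps by
$$
X-GY=1,\quad W=GZ,\quad W=XG,\quad Z-YG=1,\qquad X,Y,W,Z\in\mathcal A_\tau . \tag{2}
$$
It remains exact here, since (2) forces $X(0)=1$ and so $K=Y/X\in\mathcal F_\tau$.

We arrange a solution of (2) into the rank-one idempotent
$$
\Pi=\begin{bmatrix}Z&-Y\\W&1-X\end{bmatrix}=\begin{bmatrix}1\\G\end{bmatrix}\begin{bmatrix}X&-Y\end{bmatrix}, \tag{3}
$$
and call it a *loop of $G$ over $\tau$*. Its norm $\|\Pi\|\geq1$ is the closed-loop gain. The set $\mathcal L_\tau(G)$ of these loops consists of all stable matrices of the form $(1,G)^{\mathsf T}\ell$, with $\ell$ a row, that have trace one. Any matrix over $\mathcal A_\rho$ with $\operatorname{tr}\Pi=1$, $\det\Pi=0$ and $\Pi(0)e_1=e_1$ is a loop of the plant $\Pi_{21}/\Pi_{11}$.

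A *Youla parametrization over $\tau$* is an identity
$$
\mathcal L_\tau(G)=\{\Pi+Q\Theta\mid Q\in\mathcal A_\tau\}. \tag{4}
$$
We call $\Theta$ a *generator*. The best condition number of (4) is
$$
\kappa_\tau(G)=\inf_\Theta\frac{\operatorname{ess\,sup}_{\mathbb T^{1+d}}|\Theta|}{\operatorname{ess\,inf}_{\mathbb T^{1+d}}|\Theta|},
$$
with $\kappa_\tau(G)=\infty$ if there is no generator.

A *doubly-coprime factorization over $\tau$* is a matrix $R\in\mathcal A_\tau^{2\times2}$ with $\det R=1$ and $R_{21}=GR_{11}$. The usual eight factors are, up to signs, the entries of $R$ and $R^{-1}$. Such a factorization gives (4) with $\Pi=RE_{11}R^{-1}$ and $\Theta=RE_{12}R^{-1}$. Since $|\Theta|=|Re_1|^2$, it also gives $\kappa_\tau(G)\le\|R\|^4$.

Finally, let
$$
\mathcal P_\gamma=\{G\mid G\text{ has a loop }\Pi\text{ over }\rho\text{ with }\|\Pi\|\le\gamma\}.
$$
This is a compact metrizable space, being a continuous image of a compact set of loops. The equations (2) are feasible for every $G\in\mathcal P_\gamma$. Our goal is to determine whether their solutions can be written as in (4).

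## III. Youla Parametrizations under Delay Constraints

We first express the obstruction to (4) through a family of linear tests. We then show that the tests are bounded when communication has a logarithmic advantage, and unbounded when its speed is finite.

### A. A certificate of ill-conditioning

A *test polynomial* is a real-valued trigonometric polynomial $\nu$ on $\mathbb T^{1+d}$ all of whose frequencies $(t,x)$ satisfy $|t|<\tau(x)$. These are the space-time separations that communication cannot bridge in either direction. In particular, $\int\nu=0$.

The first part of the next lemma is a matrix form of Quadrat's description of scalar stabilizing controllers [13].

**Lemma 1.** Let $\Pi\in\mathcal L_\tau(G)$. The following statements hold.

1. A matrix $\Theta\in\mathcal A_\tau^{2\times2}$ is a generator if and only if there are $Q_{kl}\in\mathcal A_\tau$ with
$$
\Theta=\Pi\Theta(I-\Pi),\qquad \Pi E_{kl}(I-\Pi)=Q_{kl}\Theta\quad(k,l=1,2). \tag{5}
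$$
In that case $|\Theta|\ge(2\max_{k,l}\|Q_{kl}\|)^{-1}$ everywhere.
2. For every generator $\Theta$ and every test polynomial $\nu$,
$$
\int\nu\log|\Theta|\le\tfrac12\|\nu\|_1\log\kappa_\tau(G). \tag{6}
$$

*Proof.* 1) A stable matrix $\Pi+\Theta$ is a loop of $G$ exactly when $\Theta=(1,G)^{\mathsf T}\ell$ with $\ell(1,G)^{\mathsf T}=0$. Equivalently, $\Pi\Theta=\Theta$ and $\Theta\Pi=0$. These matrices form the $\mathcal A_\tau$-module spanned by the four matrices $\Pi E_{kl}(I-\Pi)$, which proves (5). The lower bound follows from
$$
\sum_{k,l}|\Pi E_{kl}(I-\Pi)|^2=|\Pi|^2|I-\Pi|^2\ge1 .
$$

2) Any other generator is $u\Theta$ with $u,u^{-1}\in\mathcal A_\tau$. The formal series $\log(u/u(0))$ belongs to $\mathcal F_\tau$. For each $w$, it is the Taylor series of a holomorphic function on $\mathbb D$, and its real part is uniformly bounded. Hence $\int\nu\log|u(r\,\cdot,\cdot)|=0$ for $r<1$, and dominated convergence extends this to $r=1$. The left side of (6) is therefore the same for all generators. Subtracting from $\log|\Theta|$ the midpoint of its essential bounds, and taking the infimum over generators, gives (6). ∎

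### B. Factorization with a logarithmic advantage in speed

Our first theorem produces constrained factors from a single stabilized loop. Its proof is given in the Appendix.

**Theorem 1.** Suppose that, for some $b\in(0,1]$, $p>2$ and $c_1,c_2>0$,
$$
\rho(x)\ge c_1|x|^b,\qquad \tau(x)\le\frac{c_2|x|^b}{\log^p(2+|x|)}\qquad\text{for all }x. \tag{7}
$$
Then there is a constant $C$, depending only on $d,b,p,c_1,c_2$, such that every $G\in\mathcal P_\gamma$ has a doubly-coprime factorization $R$ over $\tau$ with
$$
\|R\|\le\exp(C\gamma^2).
$$
In particular, $G$ has a Youla parametrization over $\tau$.

The case $b=1$ covers loops that propagate at finite speed. No rationality, exponential stability or continuity of the frequency response is assumed.

The theorem does not follow by applying [5], [6] at each spatial frequency. The factors obtained in that way depend on the entire future of the impulse response, so even their first coefficient may couple arbitrarily distant sites. The proof instead bounds all the tests of Section III-A and concludes by duality.

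### C. Generic non-existence at finite speed

One might expect a large constant advantage in speed to be enough. The next theorem, also proved in the Appendix, shows that it is not.

**Theorem 2.** Suppose that there are an integer $c\ge1$ and an infinite set $S\subset\mathbb Z^d$ such that, for each integer $m\ge1$,
$$
c\,\tau(mx)\ge m\,\rho(x)\quad\text{for all but finitely many }x\in S. \tag{8}
$$
Then there is $\gamma_0$, depending only on $c$, such that for every $\gamma>\gamma_0$ the plants with no Youla parametrization over $\tau$ form a dense $G_\delta$ subset of $\mathcal P_\gamma$.

Condition (8) holds whenever $\tau(x)\ge\varepsilon|x|$ for some $\varepsilon>0$, because subadditivity gives $\rho(x)=O(|x|)$. Thus Theorem 2 applies to every finite communication speed, however far it exceeds the speed of the plant.

The plants in Theorem 2 have no doubly-coprime factorization over $\tau$. They also have no stable stabilizing controller $K\in\mathcal A_\tau$, since $\left[\begin{smallmatrix}X&K\\W&1\end{smallmatrix}\right]$ would then be such a factorization. The starting points of both [1] and [2] are therefore unavailable, while (2) is feasible and describes all admissible stabilizing controllers.

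**Remark 1 (Scope).** Theorem 2 concerns a parameter that ranges freely over $\mathcal A_\tau$. It does not rule out using factors that violate the delays and then imposing plant-dependent affine constraints on the parameter, in the manner of [14].

## IV. Consequences for Networks

### A. Power-law delays

**Corollary 1.** Let $\rho(x)=|x|$ and $\tau(x)=\lceil\varepsilon|x|^a\rceil$, with $\varepsilon,a\in(0,1]$. The following are equivalent.

1. Every plant with a loop over $\rho$ has a doubly-coprime factorization over $\tau$.
2. Every such plant has a Youla parametrization over $\tau$.
3. $a<1$.

*Proof.* Statement 1 implies statement 2. If $a=1$, then (8) holds and statement 2 fails. If $a<1$, then (7) holds with $b=1$, which gives statement 1. ∎

The comparison with $\rho$ in Theorem 1 cannot be omitted. Take
$$
\tau(x)=\big\lceil|x|/\log^3(e^3+|x|)\big\rceil .
$$
For $\rho(x)=|x|$, Theorem 1 applies. For $\rho=\tau$, we have $\tau(mx)/\rho(x)\to m$ as $|x|\to\infty$, so Theorem 2 applies.

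### B. Finite periodic networks

Restricting each coordinate of $w$ to the $n$-th roots of unity turns a system on $\mathbb Z^d$ into one on $(\mathbb Z/n\mathbb Z)^d$. The communication delay becomes $\tau_n(x)=\min_y\tau(x+ny)$. The definitions of loops and generators, and Lemma 1, carry over with means over the finite set of spatial frequencies. Let $\kappa_{\tau,n}(G)$ be the resulting condition number.

**Corollary 2.** The following statements hold.

1. Under (7), $\kappa_{\tau,n}(G)\le\exp(4C\gamma^2)$ for all $n$ and all $G\in\mathcal P_\gamma$.
2. Under (8), for every $\gamma>\gamma_0$ and every $L$, there is a plant with a finite impulse response loop over $\rho$, of gain at most $\gamma$, such that $\kappa_{\tau,n}(G)\ge L$ for all large $n$.

*Proof.* 1) Restrict the factorization of Theorem 1.

2) Lemma 3 in the Appendix gives a polynomial loop of gain less than $\gamma$, a polynomial generator $\Theta$, and a test polynomial $\nu$ with
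$$
\int\nu\log|\Theta|>\tfrac12\|\nu\|_1\log L .
$$
The relations (5) survive restriction. For large $n$, $\tau_n=\tau$ on the spatial frequencies of $\nu$, so $\nu$ remains a test polynomial. The functions $|\nu|$ and $\nu\log|\Theta|$ are continuous, so their discrete means converge to their integrals. Now apply (6). ∎

In the second statement, each periodic plant is rational and finite-dimensional. Its loop is a feasible point of the linear program in [4, Section IV], with gain bounded independently of $L$.

## V. Conclusion

For scalar spatially invariant plants that can be stabilized at finite speed, we related the existence of a constrained Youla parametrization to the growth of the communication delay. Delays of order $|x|/\log^p|x|$ with $p>2$ always allow one, with a uniform bound. Linear delays generically allow none once the gain bound is large, although the input-output parametrization remains exact.

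The two theorems do not cover every pair of delay functions. For $\rho(x)=|x|$, sublinear delays that exceed the bound in (7) remain open. So does the case where $\rho$ and $\tau$ are both of order $|x|^b$ with $b<1$. We have not extended Theorem 1 to several inputs and outputs per site. We also do not know whether factors that vary in space or time can avoid the obstruction in Theorem 2.

## Appendix

We use standard properties of the Fejér, Jackson and de la Vallée Poussin kernels. We also use Bernstein's inequality: a trigonometric polynomial $f$ of degree $n$ satisfies $\|f'\|\le n\|f\|$, both in $L^1$ and in $L^\infty$ [15].

### A. Proof of Theorem 1

The combination of duality and subharmonicity below is in the spirit of Wolff's proof of the corona theorem [16]. Let $\Pi$ be a loop of $G$ over $\rho$ with $\|\Pi\|\le\gamma$. Constants $C$ depend only on $d,b,p,c_1,c_2$.

*Step 1: a possibly unbounded factorization.* Write $\Pi(0)=\left[\begin{smallmatrix}1&-k\\0&0\end{smallmatrix}\right]$. For each $w$, solve Kato's transport equation [17] on $\mathbb D$:
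$$
R'=(\Pi'\Pi-\Pi\Pi')R,\qquad R(0)=\begin{bmatrix}1&k\\0&1\end{bmatrix},
$$
where the prime denotes $\partial_\lambda$. Since $\lambda\Pi'$ has entries in $\mathcal F_\rho$, the recursion for the Taylor coefficients shows that $R$ does too. The commutator is traceless, so $\det R=1$.

Differentiating $\Pi^2=\Pi$ gives $\Pi'=\Pi'\Pi+\Pi\Pi'$ and $\Pi\Pi'\Pi=0$. It follows that $(R^{-1}\Pi R)'=0$, and hence $\Pi=RE_{11}R^{-1}$.

Let $F$ and $\widetilde F$ be the columns of $R$. Then $|\Pi|=|F||\widetilde F|$. Put
$$
\varphi=\log|F|,\qquad\beta=\log|\Pi|.
$$
Both $\varphi$ and $\beta-\varphi=\log|\widetilde F|$ are subharmonic in $\lambda$, and $0\le\beta\le\log\gamma$.

*Step 2: derivative estimates.* Using de la Vallée Poussin kernels, write $\Pi=\Pi(0)+\sum_{j\ge0}\Pi^{[j]}$, where $\|\Pi^{[j]}\|\le C\gamma$ and $\Pi^{[j]}$ contains only powers $\lambda^t$ with $2^{j-1}<t<2^{j+1}$. By (7), its degree in $w$ is at most $C2^{j/b}$. Bernstein's inequality and the maximum principle give
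$$
|\nabla_\xi\Pi^{[j]}|\le C\gamma\,2^{j/b}r^{2^{j-1}}\qquad\text{at }|\lambda|=r .
$$
Summing over $j$ and using Cauchy's estimates, we obtain
$$
|\Pi'|\le\frac{\gamma}{1-r},\qquad|\nabla_\xi\Pi|\le\frac{C\gamma}{(1-r)^{1/b}},\qquad|\nabla_\xi\Pi'|\le\frac{C\gamma}{(1-r)^{1+1/b}}. \tag{9}
$$
We have $F'=\Pi'F$ and $FF^*/|F|^2=\Pi\Pi^*/|\Pi|^2$. Thus, for $\partial=\partial_r$ or $\partial_\theta$,
$$
\partial\varphi=\operatorname{Re}\operatorname{tr}\big(\partial\Pi\,\Pi\Pi^*\big)/|\Pi|^2. \tag{10}
$$

Let $r_j=1-2^{-j}$. Let $\varphi_j$ and $\beta_j$ be the restrictions to $|\lambda|=r_j$, viewed as functions of $(\theta,\xi)$. Note that $\varphi_0=0$. From (9), (10) and $|\Pi|\ge1$,
$$
\begin{aligned}
|\varphi_{j+1}-\varphi_j|&\le C\gamma,&\qquad|\nabla_\xi(\varphi_{j+1}-\varphi_j)|&\le C\gamma^22^{j/b},\\
|\partial_\theta\varphi_j|&\le\gamma2^j,&|\nabla_\xi\beta_j|&\le C\gamma2^{j/b}.
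\end{aligned} \tag{11}
$$
Let $H_j$ be convolution in $\theta$ with the Poisson kernel of radius $r_j/r_{j+1}$. Subharmonicity of $\varphi$ and $\beta-\varphi$ gives
$$
0\le H_j\varphi_{j+1}-\varphi_j\le H_j\beta_{j+1}-\beta_j. \tag{12}
$$

*Step 3: all tests are bounded.* We claim that, for every $J$ and every test polynomial with $\|\nu\|_1\le1$,
$$
\Big|\int\nu\varphi_J\Big|\le C\gamma^2. \tag{13}
$$

Put $\varepsilon_j=(j+2)^{-p/2}$ and $n_j=\lceil2^{j/b}/\varepsilon_j\rceil$. Let $k_j(\xi)$ be a product of Jackson kernels. It is even and nonnegative, has mean one and degree at most $n_j$, and its first absolute moment is at most $C/n_j$. Using convolution in $\xi$, define
$$
\nu_J=\nu,\qquad\nu_j=k_j*\nu_{j+1}\quad(0\le j<J).
$$
Then $\|\nu_j\|_1\le1$.

The key point is that smoothing a test polynomial in $\xi$ also smooths it in $\theta$. Indeed, for $j<J$, every frequency of $\nu_j$ has $|x|\le n_j$. By (7), it therefore has
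$$
|t|<\tau(x)\le C2^j\varepsilon_j^{-b}(j+2)^{-p}\le C2^j\varepsilon_j .
$$
By Bernstein's inequality, a shift of $\theta$ by $s$ changes $\nu_j$ by at most $\min\{2,C2^j\varepsilon_j|s|\}$ in $L^1$. The same bound then holds for $|\nu_j|$. The kernel of $H_j$ is at most $C\min\{2^j,2^{-j}s^{-2}\}$ for $|s|\le\pi$. Integrating in $s$ gives
$$
\|H_j\nu_j-\nu_j\|_1+\big\|H_j|\nu_j|-|\nu_j|\big\|_1\le C\varepsilon_j\log(j+2). \tag{14}
$$

We now make three comparisons. Each has an error of at most $C\gamma^2\delta_j$, where
$$
\delta_j=\varepsilon_j\log^2(j+2)+(j+2)^{-2}.
$$
Since $p>2$, we have $\sum_j\delta_j<\infty$.

First, $\nu_j$ is the convolution of $\nu$ with an even probability kernel whose first absolute moment is at most $\sum_{i\ge j}C/n_i\le C\varepsilon_j2^{-j/b}$. By (11),
$$
\Big|\int(\nu-\nu_j)(\varphi_{j+1}-\varphi_j)\Big|\le C\gamma^2\delta_j. \tag{15}
$$

Second, let $i=\max\{0,\,j-\lceil3\log_2(j+2)\rceil\}$. The kernel of $H_j$ has first absolute moment at most $C(j+1)2^{-j}$. Hence (11) gives $|\varphi_i-H_j\varphi_i|\le C\gamma(j+2)^{-2}$; for $i=0$ the left side vanishes. Also $|\varphi_{j+1}-\varphi_i|\le C\gamma\log(j+2)$. Split $\varphi_{j+1}=\varphi_i+(\varphi_{j+1}-\varphi_i)$, and apply the symmetry of $H_j$ and (14) to the second term. This gives
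$$
\Big|\int\nu_j(\varphi_{j+1}-H_j\varphi_{j+1})\Big|\le C\gamma^2\delta_j. \tag{16}
$$

Third, $|\nu_j|\le k_j*|\nu_{j+1}|$ and $\beta\ge0$. Using (14) and then (11),
$$
\begin{aligned}
\int|\nu_j|H_j\beta_{j+1}&\le\int|\nu_{j+1}|\,(k_j*\beta_{j+1})+C\gamma^2\delta_j\\
&\le\int|\nu_{j+1}|\beta_{j+1}+C\gamma^2\delta_j .
\end{aligned} \tag{17}
$$

Combining (15), (16), (12) and (17), in this order, yields
$$
\Big|\int\nu(\varphi_{j+1}-\varphi_j)\Big|\le\int|\nu_{j+1}|\beta_{j+1}-\int|\nu_j|\beta_j+C\gamma^2\delta_j .
$$
The sum over $j<J$ telescopes to at most $\log\gamma+C\gamma^2$. This proves (13).

*Step 4: rescaling the factors.* Let $\mathcal E$ be the space of functions $\operatorname{Re}h$ on $\mathbb T^{1+d}$, where $h$ is a complex polynomial with frequencies in $\{t\ge\tau(x)\}$. If a real measure of total variation at most one annihilates $\mathcal E$, then its Fejér means are test polynomials of $L^1$ norm at most one. Hence (13) holds for that measure too.

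By the Hahn–Banach theorem, there is a polynomial $h_J$ of the above kind with
$$
|\varphi_J-\operatorname{Re}h_J|\le L:=C\gamma^2+1 .
$$
The function $\varphi_J$ is even in $(\theta,\xi)$. We may therefore replace the coefficients of $h_J$ by their real parts, so that $h_J\in\mathcal A_\tau$. Define
$$
R_J(\lambda,w)=R(r_J\lambda,w)\operatorname{diag}(e^{-h_J},e^{h_J}).
$$
This matrix has entries in $\mathcal A_\tau$ and determinant one, and it satisfies $\Pi(r_J\lambda,w)R_J=R_JE_{11}$. Its columns have norms at most $e^L$ and $\gamma e^L$ on the torus, and hence for $|\lambda|\le1$.

A subsequence converges coefficientwise to a stable matrix $R_\infty$ with
$$
\det R_\infty=1,\qquad\Pi R_\infty=R_\infty E_{11},\qquad\|R_\infty\|\le(1+\gamma)e^L .
$$
By (3), the first column of $R_\infty$ is a multiple of $(1,G)^{\mathsf T}$. Thus $R_\infty$ is the required factorization. ∎

### B. Proof of Theorem 2

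We construct a transformation that, on a certain curve of frequencies, rescales the generator and leaves the loop unchanged. Repeating it at separated time scales accumulates the rescaling while the loop stays bounded.

Call $k\in\mathbb Z^2$ *steep* if $|k_1-k_2|>2c|k_1+k_2|$. The measures in the next lemma are instances of representing measures that fail Jensen's inequality, a phenomenon familiar from uniform algebras [18].

**Lemma 2.** There are entire functions $\alpha_+,\alpha_-$ on $\mathbb C^2$, with real Taylor coefficients and $\alpha_\pm(0)=1$, and probability measures $\mu_+,\mu_-$ on $\mathbb T^2$, such that:

1. $\alpha_+\alpha_-=1$ on the supports of $\mu_\pm$;
2. $\int z^k\,d\mu_\pm=0$ unless $k=0$ or $k$ is steep;
3. $\int\log|\alpha_+|\,d\mu_\pm=\pm2\pi$.

*Proof.* Let $\zeta_0=\mathrm i/3$, and define
$$
B(\zeta)=\frac{\zeta^2+1/9}{1+\zeta^2/9},\qquad z(\zeta)=(\zeta B^c,\zeta B^{c+1}),\qquad\chi(\zeta)=\operatorname{Im}\frac{\zeta+\zeta_0}{\zeta-\zeta_0}.
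$$
On $\mathbb T$ we have $|B|=1$ and $|\chi|\le3/4$. Expanding $\chi$ in a Fourier series shows that
$$
\int(1\pm\chi)f=f(0)\mp\mathrm i\big(f(\zeta_0)-f(0)\big) \tag{18}
$$
for every $f$ holomorphic near $\overline{\mathbb D}$. Let $\mu_\pm$ be the images under $z(\cdot)$ of the probability measures with densities $1\pm\chi$.

Suppose that $k\ne0$ is not steep. Then $s=k_1+k_2\ne0$, and by conjugation we may assume $s\ge1$. We have $k_2\ge s/2-cs$, so $cs+k_2\ge1$. Therefore $z^k=\zeta^sB^{cs+k_2}$ is holomorphic near $\overline{\mathbb D}$ and vanishes at $0$ and $\zeta_0$. Statement 2 follows from (18).

Put $T=c(2c+2)$. By Hermite interpolation, there is a polynomial $h$ that vanishes to order at least $T$ at $0$, and such that $h\mp2\pi\mathrm i$ vanishes to order at least $(c+1)T$ at $\pm\zeta_0$. These conditions are symmetric under conjugation, so $h$ can be taken with real coefficients. The functions
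$$
f_\pm(\zeta)=\big(e^{\pm h(\zeta)}-1\big)/z_2(\zeta)^T
$$
are then entire, with real Taylor coefficients.

Divide $f_\pm$ by the monic polynomial
$$
p_u(\zeta)=\zeta(\zeta^2+1/9)^{c+1}-u(1+\zeta^2/9)^{c+1}.
$$
The remainder is
$$
\sum_{l=0}^{2c+2}f_{\pm,l}(u)\zeta^l=\frac1{2\pi\mathrm i}\oint\frac{f_\pm(s)}{p_u(s)}\,\frac{p_u(s)-p_u(\zeta)}{s-\zeta}\,ds,
$$
where the contour encloses all roots of $p_u$. This formula shows that each $f_{\pm,l}$ is entire and real on the real axis. Since $p_{z_2(\zeta)}(\zeta)=0$, we have $f_\pm(\zeta)=\sum_lf_{\pm,l}(z_2(\zeta))\zeta^l$. Now define
$$
\alpha_\pm(z)=1+\sum_{l=0}^{2c+2}f_{\pm,l}(z_2)\,z_1^{(c+1)l}z_2^{T-cl}.
$$
These functions are entire, have real coefficients, and equal one at the origin. On the curve, $z_1^{c+1}z_2^{-c}=\zeta$, so $\alpha_\pm(z(\zeta))=e^{\pm h(\zeta)}$. This proves statement 1. Statement 3 follows from (18) with $f=h$. ∎

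We use the classical Whitehead lifting
$$
U=\begin{bmatrix}\alpha_+(2-\alpha_+\alpha_-)&\alpha_+\alpha_--1\\1-\alpha_+\alpha_-&\alpha_-\end{bmatrix}. \tag{19}
$$
Its determinant is one for any functions $\alpha_\pm$. Moreover $U(0)=I$, and $U=\operatorname{diag}(\alpha_+,\alpha_+^{-1})$ on the supports of $\mu_\pm$. Set
$$
\gamma_0=\max_{\overline{\mathbb D}^2}|UE_{11}U^{-1}|.
$$

**Lemma 3.** Assume (8), and let $\gamma>\gamma_0$. Let $\Pi$ be a loop over $\rho$ that is continuous on $\overline{\mathbb D}\times\mathbb T^d$, with $\|\Pi\|<\gamma$. Suppose that its plant has a generator $\Theta$ over $\tau$. For all integers $J,T_0\ge1$, there are a matrix $V$ over $\mathcal A_\rho$ and a test polynomial $\nu$ such that
$$
\det V=1,\qquad V\equiv I\pmod{\lambda^{T_0}},\qquad\|V\Pi V^{-1}\|<\gamma,
$$
$$
\|\nu\|_1\le3,\qquad\int\nu\log|V\Theta V^{-1}|\ge8\pi J-5. \tag{20}
$$
The matrix $V\Pi V^{-1}$ is a loop, and its plant has the generator $V\Theta V^{-1}$. If $\Pi=E_{11}$ and $\Theta=E_{12}$, then $V$ can be taken polynomial.

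*Proof.* We first treat the time scales as independent variables, and then return to one torus by a lacunary substitution. This is the device behind Riesz products [15] and Bourgain's transference argument [19].

*Step 1: independent variables.* The value $P_1=\Pi(1,\dots,1)$ is a real rank-one idempotent. A rotation brings it to the form $\left[\begin{smallmatrix}1&-k\\0&0\end{smallmatrix}\right]$, and a shear then reduces $k$ to zero. This path of similarities joins $P_1$ to $E_{11}$ without increasing the norm.

Subdivide the path finely. We obtain real idempotents $P_1,\dots,P_{\ell+1}=E_{11}$ and small real traceless matrices $A_i$ with $P_{i+1}=e^{A_i}P_ie^{-A_i}$. Put $U_i(z)=e^{z_1A_i}$ for $i\le\ell$. For $\ell<i\le N:=\ell+J$, put $P_i=E_{11}$ and $U_i=U$. If the subdivision is fine enough, then
$$
\max_{\overline{\mathbb D}^2}|U_iP_iU_i^{-1}|<\gamma\qquad(1\le i\le N).
$$
If $\Pi=E_{11}$, take $\ell=0$.

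On the torus with coordinates $(\lambda,w,z^{(1)},\dots,z^{(N)})$, where $z^{(i)}\in\mathbb T^2$, set $V_0=I$, $\Pi_0=\Pi$ and
$$
\begin{aligned}
\psi_i&=\max\{0,\,1-|\Pi_{i-1}-P_i|/\varepsilon\},\\
V_i&=U_i(\psi_iz^{(i)})V_{i-1},\qquad\Pi_i=V_i\Pi V_i^{-1}.
\end{aligned} \tag{21}
$$
Where $\psi_i=0$, we have $\Pi_i=\Pi_{i-1}$. Elsewhere,
$$
|\Pi_i|\le\max|U_iP_iU_i^{-1}|+\varepsilon\max|U_i|^2 .
$$
For small $\varepsilon>0$, induction gives $\max|\Pi_N|<\gamma$.

Let $m_\pm$ be the probability measure under which the coordinates of $\lambda,w,z^{(1)},\dots,z^{(\ell)}$ all equal one, and the last $J$ variables are independent with law $\mu_\pm$. On its support, induction gives $\Pi_{i-1}=P_i$ and $\psi_i=1$ for all $i$. Since $V_\ell\Pi=E_{11}V_\ell$ there, we obtain
$$
V_N\Pi=\Big(\prod_{i>\ell}\alpha_+(z^{(i)})\Big)V_\ell\Pi .
$$
By Lemma 2, the continuous function $g=\log(|V_N\Pi|/|\Pi|)$ satisfies
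$$
\int g\,d(m_+-m_-)=4\pi J .
$$
The same lemma shows that every monomial in the Fourier series of $m_+-m_-$ involves some $z^{(i)}$ with $i>\ell$, and that the last variable it involves has a steep exponent.

*Step 2: polynomial approximation.* Each $\psi_i$ depends only on the variables preceding $z^{(i)}$, and is unchanged when they are all conjugated. Its Fejér means therefore have real coefficients, and they take values in $[0,1]$. Replace each $\psi_i$ by such a mean, and recompute $V_i$, $\Pi_i$ and $g$ using the second line of (21).

Also replace $\alpha_\pm$ in (19) by Taylor polynomials, which preserves $\det U=1$ and $U(0)=I$. Finally, let $\sigma$ be a Fejér mean of $m_+-m_-$. If these approximations are close enough, then
$$
\max|\Pi_N|<\gamma,\qquad\int|\sigma|\le2,\qquad\int\sigma g\ge4\pi J-1. \tag{22}
$$
Fix trigonometric polynomials that approximate $|\sigma|$ and $\sigma g$ uniformly within $1/4$.

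*Step 3: substitution.* Choose $x_1,\dots,x_N\in S$ successively, and substitute
$$
z^{(i)}=\big(\lambda^{2\rho(x_i)}w^{x_i},\ \lambda^{2\rho(x_i)}w^{-x_i}\big).
$$
Consider a monomial whose last variable is $z^{(i)}$, with exponent $k\ne0$. It acquires the frequency
$$
(t,x)=\big(t_0+2\rho(x_i)(k_1+k_2),\ x_0+(k_1-k_2)x_i\big),
$$
where $(t_0,x_0)$ is fixed before $x_i$ is chosen. As $x_i\to\infty$ in $S$, the following limits hold.

(a) If $k=(1,0)$ or $(0,1)$, then $t-\rho(x)\ge\rho(x_i)+t_0-\rho(x_0)\to\infty$.

(b) If $k$ is steep, then (8) eventually gives $\tau(x)-|t|\ge\rho(x_i)/c-\tau(x_0)-|t_0|\to\infty$.

(c) In all cases, $|t|+|x|\to\infty$.

Only finitely many monomials occur in the polynomials of Step 2. We can therefore take each $x_i$ large enough for all the following conclusions.

By (a), the entries of $\psi_iz^{(i)}$ become polynomials in $\mathcal A_\rho$, of norm at most one, containing only powers $\lambda^t$ with $t\ge T_0$. Since the $U_i$ are entire, $V_N$ becomes a matrix $V$ over $\mathcal A_\rho$ with $\det V=1$ and $V\equiv I\pmod{\lambda^{T_0}}$. It is polynomial when $\ell=0$. By (22) and the maximum principle, $\|V\Pi V^{-1}\|<\gamma$.

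By (b), $\sigma$ becomes a test polynomial $\nu$.

By (c), the two polynomials fixed at the end of Step 2 keep their means. Hence $\|\nu\|_1\le3$ and, with $g$ now denoting the substituted function, $\int\nu g\ge4\pi J-2$. The function $\log|\Theta|$ is fixed and bounded. By (c) and the Riemann–Lebesgue lemma, we can also ensure that $|\int\nu\log|\Theta||\le1$.

At almost every point of the torus, $\Theta$ is a scalar multiple of $(f_1,f_2)^{\mathsf T}(-f_2,f_1)$, where $f$ spans the range of $\Pi$. Since $\det V=1$, conjugation by $V$ replaces $f$ by $Vf$ in this expression. Also $|Vf|/|f|=|V\Pi|/|\Pi|$. Therefore
$$
\log|V\Theta V^{-1}|=\log|\Theta|+2g,
$$
which gives (20).

Finally, $V\Pi V^{-1}$ has trace one, determinant zero and constant term $\Pi(0)$, so it is a loop. Conjugation by $V$ maps the module $\Pi\mathcal A_\tau^{2\times2}(I-\Pi)$ onto the corresponding module for this loop. Hence $V\Theta V^{-1}$ is a generator. ∎

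*Completion of the proof.* For an integer $L\ge1$, let $\mathcal Y_L$ be the set of plants that have a loop over $\rho$ of norm at most $\gamma$ for which (5) has a solution with $\|\Theta\|,\|Q_{kl}\|\le L$. The tuples $(\Pi,\Theta,Q_{kl})$ satisfying these conditions form a compact set, so $\mathcal Y_L$ is closed in $\mathcal P_\gamma$. By Lemma 1, $\kappa_\tau\le2L^2$ on $\mathcal Y_L$. Moreover, $\bigcup_L\mathcal Y_L$ is exactly the set of plants in $\mathcal P_\gamma$ with a Youla parametrization over $\tau$.

Next, the plants having a continuous loop of norm less than $\gamma$ are dense in $\mathcal P_\gamma$. To see this, let $\Pi$ be a loop of $G$ over $\rho$ with $\|\Pi\|\le\gamma$. If $|\Pi(0)|=\gamma$, Parseval's identity forces $\Pi$ to be constant. Then $G=0$, which has the loop $E_{11}$. Otherwise, the maximum principle and compactness show that $\Pi(r\lambda,w)$ has norm less than $\gamma$ for each $r<1$. It is a continuous loop of $G(r\lambda,w)$, and these plants converge to $G$ as $r\to1$.

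Take a plant in this dense set. If it has no generator, it lies outside $\mathcal Y_L$. If it has one, apply Lemma 3 with $J$ large. By (6) and (20), we obtain a plant in $\mathcal P_\gamma$ with $\kappa_\tau>2L^2$ that agrees with the given one modulo $\lambda^{T_0}$. Since $T_0$ is arbitrary, the complement of $\mathcal Y_L$ is dense.

By Baire's theorem, the complement of $\bigcup_L\mathcal Y_L$ is a dense $G_\delta$ subset of $\mathcal P_\gamma$. ∎
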